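\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\ve}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pr}{\noindent{\bf Proof}\ }
\newcommand{\done}{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\title{On minimax testing of the mean\\ and Student's distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ i.i.d.\ random variables whose variance does not exceed a known $\sigma^2$ and whose distribution is otherwise arbitrary. Let $R_n$ be the minimax error probability of randomised tests of $\E X\le a$ against $\E X\ge b$.

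We prove that $R_n$ is exactly the tail of Student's distribution with $n$ degrees of freedom at $x=(b-a)\sqrt n/(2\sigma)$, provided that $n$ is even and $x_0\le x\le\delta_0\sqrt n$. Here $x_0,\delta_0$ are positive absolute constants, which we do not evaluate. The identity fails if $x\le1.2$ is fixed and $n$ is large.

The minimax test is explicit, and its worst-case errors occur only at a pair of two-point distributions. For small error levels and small $(b-a)/\sigma$, the result gives the minimal sample size to within one observation.
\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) random variables. Given $a<b$ and $\sigma>0$, consider the hypotheses
$$ H_0=\{\E X\le a,\ \var X\le\sigma^2\}\quad\hbox{vs}\quad H_A=\{\E X\ge b,\ \var X\le\sigma^2\}. $$
A test is a measurable function $\phi$ of the sample with values in $[0;1]$, the probability of rejecting $H_0$. The minimax error is
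$$ R_n=\inf_\phi\max\Big\{\sup_{H_0}\E\phi,\ \sup_{H_A}\E(1-\phi)\Big\}. $$
Put
$$ \delta=(b-a)/(2\sigma),\qquad x=\delta\sqrt n. $$
We write $\Phi_c$ for the standard normal tail and $\Psi_n^c$ for the tail of Student's distribution with $n$ degrees of freedom.

For normal observations of variance $\sigma^2$ and mean $a$ or $b$, the $Z$-test makes both errors equal to $\Phi_c(x)$. The usual rules for choosing a sample size rest on this value.

Novak \cite{N} has stressed that such calculations are not valid uniformly over the distributions with a given variance, even bounded ones. Using two-point distributions, he shows that both the normal and Student's approximations to the law of the $T$-statistic fail. He calls for a generalised test, and questions the preference for Student's distribution over the normal one.

This leads to the question of what error can be guaranteed by {\it any} test. Without a restriction such as the variance bound, none below $1/2$ can be (Bahadur and Savage \cite{BS}). With the bound, the sample mean guarantees only an error of order $x^{-2}$ for large $n$, while Catoni's $M$-estimator \cite{C} gives an error exponentially small in $x^2$. Lee and Valiant \cite{LV} attain the optimal leading term $x^2/2$ of the exponent without knowing $\sigma$. Van Parys and Zwart \cite{PZ} treat other moment classes.

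The largest Hellinger affinity between $H_0$ and $H_A$ equals $(1+\delta^2)^{-1/2}$ (Nishiyama \cite{Ni}). Tests of the Le Cam--Birg\'e type \cite{B} accordingly give
\begin{equation}\label{old} R_n\le(1+x^2/n)^{-n/2}. \end{equation}
These results concern the exponent of the error probability rather than its value.

Other procedures have guaranteed level and are asymptotically efficient at each fixed distribution; see Romano and Wolf \cite{RW}, Ramdas and Martinez-Taboada \cite{RM}, and Zhu and Duchi \cite{ZD}. Pointwise efficiency does not control the type-II error uniformly over $H_A$.

Exact minimax tests are known for classes generated by 2-alternating capacities (Huber and Strassen \cite{HS}), where one pair of distributions is least favourable for every $n$. Sections 2 and 3 show that the present problem does not have that property.

We find $R_n$ exactly when $n$ is even, $x$ is large enough and $\delta$ is small enough. The answer is $\Psi_n^c(x)$. Thus Student's distribution arises in a problem where the variance bound is known and the observations need not be normal.

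Section 2 states the result. Section 3 shows that a lower bound on $x$ is needed. Section 4 describes the minimax test, and section 5 contains the proofs.

\section{The minimax error}

We start with an elementary lower bound.

\begin{proposition}\label{P1}
If $n$ is even, then $R_n\ge\Psi_n^c(x)$ for every $x>0$.
\end{proposition}

The main result says that this bound is attained.

\begin{theorem}\label{T1}
There exist absolute constants $x_0,\delta_0>0$ such that
\begin{equation}\label{main} R_n=\Psi_n^c(x) \end{equation}
whenever $n$ is even and $x_0\le x\le\delta_0\sqrt n$.
\end{theorem}

The lower bound uses two-point distributions with means $a,b$ and variance $\sigma^2$. Hence (\ref{main}) also holds for testing $\E X=a$ against $\E X=b$ over bounded distributions of variance $\sigma^2$, the setting of \cite{N}.

In the range of Theorem \ref{T1}, bound (\ref{old}) exceeds the true value by a factor of order $x$. On the other hand, Jensen's inequality gives
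$$ \Psi_n^c(x)=\E\,\Phi_c\big(x\sqrt{\chi_n^2/n}\,\big)>\Phi_c(x), $$
so the normal value is not attainable at any even $n$.

For fixed $\delta$ the sequence $R_n$ does not increase. Therefore, if $n$ is odd, $\delta\le\delta_0$ and $\delta\sqrt{n-1}\ge x_0$, then
$$ \Psi_{n+1}^c(\delta\sqrt{n+1}\,)\le R_n\le\Psi_{n-1}^c(\delta\sqrt{n-1}\,). $$

\begin{corollary}\label{C1}
Let $\delta\le\delta_0$ and $0<\ve\le\Phi_c(x_0)$. Let $N$ be the least positive even integer with $\Psi_N^c(\delta\sqrt N)\le\ve$. The smallest sample size for which some test has both errors at most $\ve$, uniformly over $H_0$ and $H_A$, is $N$ or $N-1$.
\end{corollary}

Indeed, $\delta\sqrt N\ge x_0$, so the test of section 4 works with $N$ observations. By Proposition \ref{P1}, $N-2$ observations do not suffice.

\section{An example where Student's formula fails}

The laws behind Proposition \ref{P1} have two atoms of nearly equal mass. If $x$ is small, the highly skewed two-point laws studied in \cite{N} are harder to tell apart.

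\begin{proposition}\label{P2}
For all $n$ and $x$ one has $R_n\ge\frac12(1+x^2/n)^{-n}$. Consequently, if $0<x\le1.2$ is fixed, then $R_n>\Psi_n^c(x)$ for all large enough $n$.
\end{proposition}

In this example both distributions have a large atom at $(a+b)/2$, and the number of observations outside that atom is asymptotically Poisson.

\section{A minimax test}

Let $n$ be even. Denote
$$ m=\frac{\delta}{\sqrt{1+\delta^2}},\quad \rho=\sqrt{1-m^2},\quad z=m\sqrt n,\quad
\lambda=\frac12\ln\frac{1+m}{1-m},\quad \alpha=\Psi_n^c(x). $$
Replace $X$ by $\rho(X-(a+b)/2)/\sigma$. The hypotheses become $\E X\le-m$ and $\E X\ge m$, with $\var X\le\rho^2$. Let $P_0$ and $P_1$ be the distributions on $\{-1,1\}$ with means $-m$ and $m$.

The first step is a bounded transformation of the data, built from a quadratic of the kind used by Catoni \cite{C}. Set
$$ q(u)=1+mu+m^2(u^2-1)/2,\qquad \xi(u)=\sqrt{q(u)/q(-u)}\quad(|u|\le1/m). $$
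Extend $\xi$ continuously by constants to $|u|>1/m$. Then $\xi$ is non-decreasing and $\xi(-u)=1/\xi(u)$. Put
$$ Y_i=\xi(X_i)/\rho-1,\qquad \tau=\sum_{i=1}^n\ln\xi(X_i). $$
Roughly, we reject $H_0$ if $\tau>0$. The discreteness of $\tau$ makes this rule too crude, and the second step randomises it near $\tau=0$. Let
$$ L(\theta)=\prod_{l}(1+\theta Y_l)_+\,,\qquad L_i(\theta)=\prod_{l\ne i}(1+\theta Y_l)_+\,, $$
and let $(\theta_-;\theta_+)$ be the interval where $L>0$. Set
$$ A_i=\int_0^{\theta_+}\!L_i,\qquad B_i=\int_{\theta_-}^0\!L_i,\qquad h_i=\min\{\alpha A_i,(1-\alpha)B_i\}. $$
With the convention $0\cdot\infty=0$, define
\begin{equation}\label{test}
\phi_0=\alpha+\sum_{i=1}^nY_ih_i,\qquad
\phi=\begin{cases}\phi_0&\hbox{if }|\tau|\le\ln z,\\ \I\{\tau>0\}&\hbox{if }|\tau|>\ln z.\end{cases}
\end{equation}

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, $\phi$ is a test with $\E\phi\le\alpha$ on $H_0$ and $\E(1-\phi)\le\alpha$ on $H_A$. The inequalities are strict except at $P_0$ and $P_1$.
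\end{theorem}

Theorem \ref{T1} follows from Proposition \ref{P1} and Theorem \ref{T2}.

The device of multiplying each observation by a function of the others comes from Zhu and Duchi \cite{ZD}. Randomised leave-one-out tests that have exact level for bounded data and extend the randomised binomial test are developed in \cite{LO}. The function $\phi_0$ is of that kind, and we claim no novelty for this part of the construction.

The main task is to bound the type-II error uniformly. We pair each alternative with a nearby law under which $\E Y=0$. Under that law $\phi_0$ has almost exactly level $\alpha$, so it suffices to bound the sum of the two errors. A departure from $P_1$ of size $\gamma$ lowers the Hellinger affinity of the two samples by a factor $e^{-z^2\gamma^2/2}$. We show that all other effects, including discreteness, cost a factor $1+O(\gamma^2+z^4\gamma^4)$ when $z\gamma\le1$. Larger departures need only first-order estimates.

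\section{Proofs}

We use the scale of section 4 throughout.\medskip

\pr of Proposition \ref{P1}. Let $\Sigma_n$ be a sum of $n$ independent symmetric signs. We have $P_0\{u\}=\rho e^{-\lambda u}/2$ and $P_1\{u\}=\rho e^{\lambda u}/2$. By the Neyman--Pearson lemma, the least sum of errors for this pair is $\rho^n\E e^{-\lambda|\Sigma_n|}$. It is attained by the majority vote with ties broken at random.

That rule is the same as discarding a random observation and taking the majority of the rest. Each of its errors is therefore the probability that a binomial $(n-1,(1-m)/2)$ variable is at least $n/2$. Writing this as a beta integral, we get
\begin{equation}\label{alpha}
\frac{\rho^n}2\,\E e^{-\lambda|\Sigma_n|}
=\frac{\int_m^1(1-t^2)^{n/2-1}dt}{\int_{-1}^1(1-t^2)^{n/2-1}dt}=\Psi_n^c(x).
\end{equation}
The last equality is the substitution $t=y/\sqrt{n+y^2}$. \done

\pr of Proposition \ref{P2}. Put mass $1-m^2$ at $0$ and mass $m^2$ at $-1/m$. This law belongs to $H_0$, and its reflection belongs to $H_A$. Under both, the sample consists of zeros with probability $(1-m^2)^n=(1+x^2/n)^{-n}$. This gives the bound.

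The function $e^{-x^2}/2-\Phi_c(x)$ vanishes at $0$, first increases and then decreases on $[0;1.2]$, and exceeds $0.003$ at $1.2$. Hence it is positive on $(0;1.2]$. \done

The rest of the section proves Theorem \ref{T2}. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity tending to zero, uniformly in all other variables, as $z\to\infty$ and $m\to0$. All statements are made for $z$ large enough and $m$ small enough.

By (\ref{alpha}) and the Berry--Esseen inequality,
\begin{equation}\label{asy} \alpha=(1+o(1))\,\rho^n/(z\sqrt{2\pi})=e^{-(1/2+o(1))z^2}. \end{equation}

Note that $Y=\xi(X)/\rho-1\in[-0.6;1.5]$. With $\sgn0=1$, put
$$ w=\frac Y{1+Y},\quad w^\circ=m\sgn w,\quad d=|w-w^\circ|,\quad \kappa=w^2-m^2,\quad \omega=(|w|+m)|\kappa|. $$
These variables are bounded. If $X=\pm1$, then $w=\pm m$ and $\ln\xi=\pm\lambda$. Since $|\kappa|=(|w|+m)d$,
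\begin{equation}\label{dk} \max\{md,d^2\}\le|\kappa|,\qquad \max\{m^2d,md^2,d^3\}\le\omega. \end{equation}
Define
$$ \eta=z^{-2}\Big(\Big|\sum_i\kappa_i\Big|+\sum_i\omega_i\Big),\qquad \eta_0=(\ln z)^{-1/2},\qquad \G=\{\eta\le\eta_0\}. $$
Let $\ell=\ln L$ and $\ell_i=\ln L_i$; these functions are concave. For $\theta\in[-1/2;3/2]$ all the factors $1+\theta Y_l$ lie in $[c;C]$. As $|w|^3\le C(m^3+\omega)$, on $\G$ we have
\begin{equation}\label{curv}
-\ell''(\theta)=\sum_l\frac{w_l^2}{(1+(\theta-1)w_l)^2}=(1+o(1))z^2\qquad(-1/2\le\theta\le3/2).
\end{equation}
Deleting one or two observations changes $\ell,\ell',\ell''$ by $O(1)$ on this interval.

\begin{lemma}\label{L1}
Under $H_0$ one has $\E\xi=\rho(1-m^2\gamma^2)$ for some $\gamma\ge0$, and $\gamma=0$ only at $P_0$. The same holds under $H_A$ with $1/\xi$ and $P_1$. In either case, if $\gamma^2\le1/z$, then
\begin{equation}\label{reg}
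|\E w|\le Cm^2,\qquad |\E\kappa|+\E\omega\le Cm^2\gamma,\qquad \E\kappa^2\le Cm^2\gamma^2.
\end{equation}
These bounds persist under a change of measure with density $1+O(|w|+m)$. For any law obeying (\ref{reg}) with $\gamma^2\le1/z$,
\begin{equation}\label{bad} \p(\G^c)\le\gamma^2e^{-2z^2}. \end{equation}
\end{lemma}

\pr of Lemma \ref{L1}. Write $k=u^2-1$ and $e(u)=m^4k^2/(1+m^2u^2)$. The identity $q(u)q(-u)=\rho^2+m^4k^2/4$ gives
\begin{equation}\label{xi} \xi(u)^{\pm1}=\rho^{-1}q(\pm u)\big(1+m^4k^2/(4\rho^2)\big)^{-1/2}\qquad(|u|\le1/m). \end{equation}
Also, $q(u)\ge c(1+m^2u^2)$, and $q$ increases as $u$ moves away from $[-1/m;1/m]$. Hence $q(u)/\rho-\xi(u)\ge c\,e(u)$ for all $u$.

Let $\E X=-m-t$ and $\var X=\rho^2-s$, where $s,t\ge0$. Then $\E k=2mt+t^2-s$ and $\E q=\rho^2-mt+m^2\E k/2$. If $t\le m$, it follows that
$$ m^2\gamma^2=1-\E\xi/\rho\ge c\,(mt+m^2s+\E e(X)). $$
If $t>m$, monotonicity of $\xi$ and the case $t=m$ give $\gamma\ge c$. This proves the first claim. For small $\gamma$ we also get $|\E X|\le2m$, $|\E k|\le C\gamma^2$ and $\E e(X)\le Cm^2\gamma^2$. Reflection gives the same under $H_A$.

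Since $w=1-\rho/\xi$, formula (\ref{xi}) yields
$$ w=mu+O(m^2|k|),\qquad \kappa=m^2k+O\big(m^2|k|\min\{m(1+|u|),1\}\big),\qquad \kappa^2\le Ce(u). $$
For $|u|>1/m$ these relations follow from boundedness of $w$. The remainder in the second one is $O(m(1+|u|)\sqrt{e(u)}\,)$, so (\ref{reg}) follows from the Cauchy--Schwarz inequality. A density $1+O(|w|+m)$ is bounded; it changes $\E w$ by $O(m^2)$ and $\E\kappa$ by $O(\E\omega)$.

Finally, $\eta\le C\gamma+(|Z_1|+|Z_2|)/z^2$, where $Z_1,Z_2$ are centred sums of bounded independent variables and $\var Z_j\le Cz^2\gamma^2$. Bennett's inequality gives
$$ \p(\G^c)\le4(C\gamma^2/\eta_0)^{cz^2\eta_0}\le4\gamma^{cz^2\eta_0}. $$
As $\gamma^2\le1/z$ and $\eta_0\ln z\to\infty$, this implies (\ref{bad}). \done

We record one consequence. Let (\ref{reg}) hold with $\gamma^2\le1/z$, and let $v$ be a function of $X$ such that
\begin{equation}\label{v} v=\ln\xi+O(\gamma(|w|+m)). \end{equation}
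Since $\ln\xi=w+O(w^2+m^2)$, we have $\var v=(1+o(1))m^2$ and $\E|v|^3\le Cm^2(m+\gamma)$. Thus a sum $S$ of at least $n/2$ independent copies of $v$ is within $C(m+\gamma)/z$ of the corresponding normal law in the uniform distance. In particular,
\begin{equation}\label{conc} \sup_t\p(|S-t|\le y)\le C(y+m+\gamma)/z. \end{equation}

Next we study the level of $\phi_0$. Put $M_i=A_i+B_i$ and $D_i=\alpha M_i-B_i$.

\begin{lemma}\label{L2}
One has $0\le\phi_0\le1$. If (\ref{reg}) holds with $\gamma^2\le1/z$, and $-m^2\gamma^2\le\E Y\le0$, then
\begin{equation}\label{level} \E\phi_0=\alpha+nh_*\E Y+O(\alpha\gamma^2e^{-cz^2}) \end{equation}
for some finite number $h_*\ge c\alpha/z$.
\end{lemma}

\pr of Lemma \ref{L2}. Suppose the $Y_i$ take both signs. Integrating $L'=\sum Y_iL_i$ gives $\sum Y_iA_i=-1$ and $\sum Y_iB_i=1$. Hence
\begin{equation}\label{D} \phi_0=-\sum_iY_i(D_i)_+=1-\sum_iY_i(-D_i)_+\,. \end{equation}
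As a function of $\alpha\in[0;1]$, this expression is piecewise linear and goes from $0$ to $1$. Its slope vanishes near both ends and jumps by $-Y_iM_i$ at $B_i/M_i$. Since $L_i=L/(1+\theta Y_i)$, the ratio $B_i/M_i$ increases with $Y_i$. So the slope first rises and then falls, and is non-negative. Thus $0\le\phi_0\le1$. If only one sign occurs, then $\phi_0\in\{0,1\}$; if all $Y_i=0$, then $\phi_0=\alpha$.

We also have $|Y_i|h_i\le e$. Say $Y_i<0$, and use $L_i(\theta)\le\exp(\theta\ell_i'(0))$. If $\ell_i'(0)\le|Y_i|$, then $A_i\le e/|Y_i|$; otherwise $B_i\le1/|Y_i|$.

Define $\bar h_i$ like $h_i$, but with integrals over the whole half-lines. It does not depend on $X_i$. It can differ from $h_i$ only if $Y_i$ is negative and the unique minimum, or positive and the unique maximum.

Let $W=\sum Y_l^2$, $W_i=W-Y_i^2$ and $\chi(t)=\min\{1,(t-1)_+\}$. If $W_i\ge1$, then $\ell_i''\le-1/4$ on $[-1/2;1/2]$, whence $\bar h_i\le C$. Put $h_*=\E\bar h_1\chi(W_1)$. The remainder in (\ref{level}) is the expectation of
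\begin{align*}
\phi_0-\alpha-\sum_iY_i\bar h_i\chi(W_i)={}&\sum_iY_i(h_i-\bar h_i)\chi(W_i)+(1-\chi(W))(\phi_0-\alpha)\\
&+\sum_iY_ih_i(\chi(W)-\chi(W_i)).
\end{align*}
The first sum on the right has at most two non-zero terms. The last vanishes if $W\ge5$ and is at most $eW$ in modulus. So the right-hand side is bounded, and (\ref{bad}) handles $\G^c$.

On $\G$ all the values of $\chi$ equal $1$. Put $H=\sum\kappa_l^2$ and $U=\int_0^{3/2}L$. Independence and $\E Y\le0$ give $\E HU\le Cz^2\gamma^2$. It therefore suffices to show that on $\G$
\begin{equation}\label{edge} \bar h_i-h_i\le C\alpha e^{-cz^2}HU. \end{equation}
By (\ref{curv}) and (\ref{asy}),
\begin{equation}\label{mode} \ell_i'(5/4)>0\quad\hbox{implies}\quad \alpha\int_0^{3/2}L_i\ge\alpha e^{0.7z^2}>1\ge B_i. \end{equation}

Let $Y_i$ be the minimum and $\bar h_i\ne h_i$. Then $\alpha A_i<B_i$, so $\ell_i'(5/4)\le0$. Hence $L_i(3/2)\le CU$ and $\ell_i'(3/2)\le-z^2/5$. Since $\theta_+=1/|Y_i|\ge5/3$, concavity gives
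\begin{equation}\label{e1} \alpha L_i(\theta)\le C\alpha Ue^{-cz^2\theta}\qquad(\theta\ge\theta_+). \end{equation}

Let $Y_i$ be the maximum and $\bar h_i\ne h_i$. Then $B_i<2\alpha A_i$. This forces $\ell_i'(0)\ge0$, since otherwise $A_i\le C/z$ and $B_i\ge c/z$. Moreover, $B_i\le C\alpha U$: either (\ref{mode}) applies, or $A_i\le CU$. Thus $L_i(-1/2)\le C\alpha U$ and $\ell_i'(-1/2)\ge z^2/3$. Since $\theta_-=-1/Y_i\le-2/3$,
\begin{equation}\label{e2} L_i(\theta)\le C\alpha Ue^{-cz^2|\theta|}\qquad(\theta\le\theta_-). \end{equation}

In both cases $\bar h_i-h_i$ is at most the integral of the left-hand side over the indicated half-line, hence at most $C\alpha Ue^{-cz^2/|Y_i|}$. If $H\ge m^6$, then $|Y_i|^6\le CH$ by (\ref{dk}), and (\ref{edge}) follows.

If $H<m^6$, then every $d_l\le\sqrt H/m<m^2$. The sign of $\ell_i'$ found above shows that another observation has the sign of $Y_i$. Let $Y_l$ be the most extreme such observation. Then $|Y_l-Y_i|\le C\sqrt H/m$, so the integral of $(1+\theta Y_l)_+$ over the half-line is at most $CH/m^5$. Bounds (\ref{e1}), (\ref{e2}) remain true with this factor removed from $L_i$, by the remark after (\ref{curv}). Thus $\bar h_i-h_i\le C\alpha UHm^{-5}e^{-cz^2/m}$, which again gives (\ref{edge}).

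Lastly, $n|\E Y|\le z$ and $n\E Y^2\le Cz^2$. With probability at least $1/2$, $\G$ holds and $|\ell_1'(0)|\le Cz$. Then $L_1\ge c$ on $[-1/z;1/z]$. Hence $h_*\ge c\alpha/z$. \done

We now compare an arbitrary sample with the {\it balanced} one, which has $n/2$ observations at each of $w=\pm m$. Let $B_i^*,M_i^*,D_i^*$ refer to an observation of the balanced sample with $w=w_i^\circ$.

For the balanced sample, $L(1+s)$ is proportional to $(1-m^2s^2)^{n/2}$, and
$$ Y_iD_i=\int_{-1/m}^{1/m}\big(\alpha-\I\{s<-1\}\big)\frac{w_i-m^2s}{1-m^2s^2}\,L(1+s)\,ds. $$
By (\ref{alpha}), the coefficient of $w_i$ is zero. Since $\sum Y_iD_i=-1$, each term equals $-1/n$. Also $\ell_i'(0)=(1+o(1))z^2$ for this sample. Therefore
\begin{equation}\label{ref} z^2D_i^*=-w_i^\circ(1-w_i^\circ),\qquad z^2B_i^*=1+o(1). \end{equation}

\begin{lemma}\label{L3}
One has
\begin{equation}\label{S} \Big|\sum_lw_l\Big|\le C(|\tau|+z^2\eta). \end{equation}
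Let $\zeta_i=\eta+(|\tau|+d_i)/z^2$. If $c_1>0$ is a small enough absolute constant, then on $\G\cap\{|\tau|\le c_1z^2\}$
$$ |\ln(B_i/B_i^*)|\le C\zeta_i,\qquad -C(\zeta_i+d_i)\le\ln(M_i/M_i^*)-\tau\le C(\zeta_i+z^2\zeta_i^2+d_i), $$
with $C$ independent of $c_1$.
\end{lemma}

\pr of Lemma \ref{L3}. Let $p(s)=\prod(1+sw_l)_+=L(1+s)/L(1)$, and let $p_i$ omit the $i$th factor. Then $L_i(1+s)=p_i(s)/p_i(-1)$. Stars refer to the balanced sample. Put
$$ \bar w=\max\{m,|w_1|,\dots,|w_n|\},\qquad J=[-3/2;1/2]\cup[-1/(4\bar w);1/(4\bar w)]. $$
On $J$ all factors of $p$ and $p^*$ lie in $[c;C]$. The function $f=\ln(p/p^*)$ satisfies
$$ f(0)=0,\qquad f(-1)=-\tau,\qquad f'(0)=S:=\sum w_l. $$

The first two $w$-derivatives of $w^2/(1+sw)^2-w^2$ are $O(|s|w^2)$ and $O(|sw|)$. So its linear interpolant at $\pm m$ has slope $O(|s|m^2)$ and error $O(|s|\omega)$. Summing over the sample, we obtain
$$ |f''(s)|\le C(1+|s|)(z^2\eta+m^2|S|)\qquad(s\in J). $$
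Taylor's formula at $s=-1$ now gives (\ref{S}). Passing to $f_i=\ln(p_i/p_i^*)$ changes the first two derivatives by $O(d_i)$. Thus
\begin{equation}\label{fi}
f_i(-1)=-\tau+O(d_i),\quad |f_i'(0)|\le Cz^2\zeta_i,\quad |f_i''(s)|\le C(1+|s|)z^2\zeta_i\quad(s\in J).
\end{equation}
As $\zeta_i\le c_1+o(1)$, (\ref{curv}) and concavity give
\begin{equation}\label{decay}
p_i(s)\le e^{-cz^2|s|}\ \ (|s|\ge1/2),\qquad L_i(\theta)\le e^{-cz^2|\theta|}\ \ (\theta\le0).
\end{equation}
The same bounds hold for the starred functions.

We compare $B_i$ with $B_i^*$, and $\int_{\{p>0\}}p_i$ with $\int p_i^*$. First, we claim that the region $s\notin J$ contributes $O(\zeta_ie^{-cz^2})$ to each difference.

If $z^2\zeta_i\ge m^4$, then $\bar w^4\le Cz^2\zeta_i$ by (\ref{dk}). The tail integrals are $O(e^{-cz^2/\bar w})$ by (\ref{decay}), which proves the claim in this case.

If $z^2\zeta_i<m^4$, then $\sum d_l\le z^2\zeta_i/m^2<m^2$, and (\ref{S}) gives $|\sum w_l^\circ|<2m$. Since $n$ is even, the sample $(w_l^\circ)$ is balanced. Replace the $w_l$ by the $w_l^\circ$ one at a time. All the intermediate products, with up to two factors omitted, obey (\ref{decay}). Hence for $|s|\ge1/2$
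$$ |p_i(s)\I\{p(s)>0\}-p_i^*(s)|\le C|s|e^{-cz^2|s|}\sum_ld_l. $$
To account for the indicator, note that where $1+sw_i\le0$ the product $p_i^*$ contains a factor $(1+sw_i^\circ)_+\le|s|d_i$. The same bound holds for $L_i$ with $\theta\le0$ in place of $s$. Outside $J$ we have $|s|\ge1/(8m)$, so the exponential absorbs the factor $z^2/m^2$. The claim follows.

On $J$ use $|e^y-e^{y'}|\le|y-y'|\max\{e^y,e^{y'}\}$. For $\theta\le0$, $\theta-1\in J$, relations (\ref{fi}), (\ref{decay}) give
$$ |L_i(\theta)-L_i^*(\theta)|\le Cz^2\zeta_i|\theta|(1+\theta^2)e^{-cz^2|\theta|}. $$
So $|B_i-B_i^*|\le C\zeta_i/z^2$, which is the first estimate. In the same way, $J\cap\{|s|\ge1/2\}$ contributes $O(\zeta_ie^{-cz^2})$ to $\int(p_i-p_i^*)$.

On $[-1/2;1/2]$ the integral of $p_i^*$ is of order $1/z$, and that of $sp_i^*$ is $O(m/z^3)$. There
$$ f_i(s)=f_i'(0)s+O(z^2\zeta_is^2),\qquad |f_i(s)|\le Cz^2\zeta_i|s|\le z^2s^2/4+Cz^2\zeta_i^2. $$
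Using $0\le e^y-1-y\le y^2e^{|y|}$, we conclude that
$$ 1-C\zeta_i\le\int_{\{p>0\}}p_i\Big/\int p_i^*\le1+C\zeta_i+Cz^2\zeta_i^2e^{Cz^2\zeta_i^2}. $$
Multiplication by $e^{-f_i(-1)}$ gives the second estimate. \done

The next lemma describes $\phi_0$ as a function of $\tau$. Its error terms vanish on the balanced sample, which is what makes an exact result possible. Denote
$$ \ve(t)=t+z^2t^2,\qquad r(t)=\big((t+m)_+-(t-m)_+\big)/(2m). $$

\begin{lemma}\label{L4}
There is an absolute constant $C_1$ such that the following holds on $\G$.

{\rm(a)} If $|\tau|\le2m$ and $\ve(\eta)\le m$, then
$$ |\phi_0-r(\tau)|\le\big(o(1)|\tau|+C\ve(\eta)\big)/m. $$

{\rm(b)} If $\tau\ge\max\{1.4m,C_1\eta\}$ or $\tau\le-\max\{1.4m,C_1\ve(\eta)\}$, then
$$ |\phi_0-\I\{\tau>0\}|\le Cz^{-2}\sum_id_i^2\,\I\{|\tau|\le Cd_i\}. $$
\end{lemma}

\pr of Lemma \ref{L4}. (a) Lemma \ref{L3} and (\ref{ref}) yield
$$ z^2D_i=(1-w_i^\circ)(\tau-w_i^\circ)+o(1)|\tau|+O(\ve(\eta)+d_i). $$
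Insert this and $Y_i=w_i^\circ/(1-w_i^\circ)+O(d_i)$ into (\ref{D}). By (\ref{dk}), $\sum(m+d_i)\le2z^2/m$ and $\sum(m+d_i)d_i\le2z^2\eta/m$. Hence, up to the stated error,
$$ \phi_0=-z^{-2}\sum_iw_i^\circ(\tau-w_i^\circ)_+\,. $$
This sum differs from $r(\tau)$ by at most $Cmz^{-2}|\sum w_i^\circ|$. By (\ref{S}) and (\ref{dk}), that is $O(m|\tau|/z^2+\eta/m)$.

(b) Let $|\tau|\le c_1z^2$, and put $y_i=\ln(\alpha M_i/B_i)$. By (\ref{ref}), $|\ln(\alpha M_i^*/B_i^*)|=(1+o(1))m$. If $c_1$ is small and $C_1$ is large, Lemma \ref{L3} gives
$$ y_i\sgn\tau\ge|\tau|/10-Cd_i. $$
For $\tau>0$ only the lower bound on $M_i$ is used. So if $D_i=B_i(e^{y_i}-1)$ has the sign opposite to $\tau$, then $|\tau|\le Cd_i$, $|D_i|\le Cd_i/z^2$ and $|Y_i|\le C(m+d_i)\le Cd_i$. Now apply (\ref{D}).

For the remaining values of $\tau$, (\ref{curv}) gives on $[-1/2;3/2]$
$$ \ell_i'(\theta)=\tau+(1-\theta)z^2+o(z^2). $$
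If $\tau>c_1z^2$, then $A_i\ge e^{(1/2+c)z^2}$ and $B_i\le1$ for all $i$, so $\phi_0=1$. If $\tau<-c_1z^2$, then $A_i\le e^{(1/2-c)z^2}$ and $B_i\ge c/z^2$, so $\phi_0=0$. \done

To control lattice effects we use the majorant of Graham and Vaaler \cite{GV}. For $0<\Lambda\le1$ let
$$ N(y)=\frac1{2y^2}+\frac{\Lambda}{2y}+\sum_{j\ge1}e^{-\Lambda j}\Big(\frac1{(y+j)^2}+\frac\Lambda{y+j}\Big),\qquad
F(y)=\frac{\sin^2\pi y}{\pi^2}\big(N(y)+N(-y)\big). $$
We verify the properties that we need.

\begin{lemma}\label{L5}
{\rm(a)} $F(y)\ge e^{-\Lambda|y|}$ for all $y$. If $|y|\le5$, the difference is at least $c\Lambda\sin^2\pi y$.

{\rm(b)} $F(y)=\int_{-1}^1\hat F(u)e^{2\pi iuy}du$, where
$$ \hat F(u)=\frac{(1-|u|)\sinh\Lambda+\frac\Lambda{2\pi}\sin2\pi|u|}{\cosh\Lambda-\cos2\pi u}\ge0. $$

{\rm(c)} $F(y)\ge1-(2+o(1))\Lambda y^2$ as $\Lambda\to0$, uniformly in $|y|\le0.6$.
\end{lemma}

\pr of Lemma \ref{L5}. (a) Let $b(t)=(t/2)\coth(t/2)=t/2+t/(e^t-1)$. This function is even and increases on $(0;\infty)$. Expand $1/(e^t-1)$ geometrically for $t>\Lambda$, and use $\int_{\mathbb R}te^{yt}(e^t-1)^{-1}dt=\pi^2/\sin^2\pi y$. For $0<y<1$ we get
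$$ \int_0^\infty\! b(t+\Lambda)e^{-yt}dt=N(y),\qquad
\int_0^\infty\! b(t-\Lambda)e^{-yt}dt=\frac{\pi^2e^{-\Lambda y}}{\sin^2\pi y}-N(-y). $$
By analytic continuation, for all $y>0$
$$ F(y)-e^{-\Lambda y}=\frac{\sin^2\pi y}{\pi^2}\int_0^\infty\big(b(t+\Lambda)-b(t-\Lambda)\big)e^{-yt}dt. $$
The bracket is positive, and is at least $c\Lambda$ on $[2;3]$.

(b) The functions $\sin^2\pi y/(\pi y)^2$ and $\sin^2\pi y/(\pi^2y)$ have Fourier transforms $1-|u|$ and $\sgn u/(2\pi i)$ on $[-1;1]$. Summing over their translates gives the formula. It is non-negative because $|\sin2\pi u|\le2\pi(1-|u|)$.

(c) Since $\pi^2/\sin^2\pi y=\sum_j(y-j)^{-2}$,
$$ \frac{\pi^2(1-F(y))}{\sin^2\pi y}=\sum_{j\ne0}\frac{1-e^{-\Lambda|j|}(1+\Lambda|j|)}{(y-j)^2}
+\Lambda\sum_{j\ge1}\frac{4jy^2e^{-\Lambda j}}{(j^2-y^2)^2}. $$
The first sum is $(2+o(1))\Lambda$, as $\int_0^\infty(1-e^{-t}(1+t))t^{-2}dt=1$. It remains to note that
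$$ 2+\sum_{j\ge1}\frac{4jy^2}{(j^2-y^2)^2}\le2+\sum_{j\ge1}\frac{4(j^2+y^2)y^2}{(j^2-y^2)^2}=\frac{2\pi^2y^2}{\sin^2\pi y}. $$
\done

The following inequality is the central estimate. For $\nu>0$ put
$$ K(t)=e^{-|t|}+(|t|-t^2/m)_++2\nu\,(t^2/m)\,\I\{|t|\le1.5m\}. $$
The first term corresponds to the Neyman--Pearson test. The others pay for the randomisation.

\begin{lemma}\label{L6}
Suppose that (\ref{reg}) and (\ref{v}) hold with $z\gamma\le1$, and
$$ \E e^v=\E e^{-v}=1/\rho+O(m^2\gamma^2). $$
Let $V=v_1+\dots+v_n$. For a small enough absolute constant $\nu>0$,
$$ \E K(V)\le\E e^{-\lambda|\Sigma_n|}+C\gamma^2/z. $$
\end{lemma}

\pr of Lemma \ref{L6}. {\it Moments.} We have $|v-\lambda\sgn w|\le C(d+m\gamma)$. Hence $|v^2-\lambda^2|\le C(|\kappa|+m^2\gamma)$ and $\E(v^2-\lambda^2)^2\le Cm^2\gamma^2$. Take expectations in
$$ \cosh v=\frac1\rho+\frac{\sinh\lambda}{2\lambda}(v^2-\lambda^2)+O((v^2-\lambda^2)^2),\qquad
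\sinh v=\frac{\sinh\lambda}\lambda v+O(|v||v^2-\lambda^2|). $$
This gives $\E v^2=\lambda^2+O(m^2\gamma^2)$ and $\E v=O(m^2\gamma)$. So the central moments of $v$ satisfy $\mu_2=\lambda^2(1+O(\gamma^2))$ and $0\le\mu_4-\mu_2^2\le Cm^2\gamma^2$. Set
$$ g^2=\mu_2+(\mu_4-\mu_2^2)/(4\mu_2),\qquad \beta=\mu_2/g^2\le1,\qquad \Delta=\sqrt\beta\,\sinh g. $$
Then
\begin{equation}\label{g}
g^2=\lambda^2+O(\gamma^2),\qquad 1/\beta-1\le C\gamma^2/m^2,\qquad \Delta=(1+O(\gamma^2))\sinh\lambda.
\end{equation}

{\it The Fourier bound.} We use an inequality of Prawitz's type \cite{P}. The function $\sin^2\!\sqrt u/u=\prod_{j\ge1}(1-u/(\pi j)^2)^2$ is convex and decreasing on $[0;\pi^2]$. Extended by zero, it is a convex minorant of $\sin^2\!\sqrt u/u$ on the half-line.

Let $U=(v_1-v_2)^2/4$. Then $\E U=\mu_2/2$ and $\E U^2=g^2\E U$. Jensen's inequality for the size-biased law of $U$ yields
$$ |\E e^{itv}|^2=1-2\E\sin^2(t\sqrt U)\le1-\beta\sin^2gt\qquad(|t|\le\pi/g). $$
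Take $\Lambda=2g$ and $\bar K(t)=F(t/(2g))$. By Lemma \ref{L5}(b),
\begin{align*}
\E\bar K(V)&\le\int_{-1}^1\hat F(u)(1-\beta\sin^2\pi u)^{n/2}du
=\int_0^1\frac{\sinh g\cosh g}{\sinh^2g+\sin^2\pi u}(1-\beta\sin^2\pi u)^{n/2}du\\
&=\frac{\Delta\cosh g}\pi\int_0^\beta\frac{(1-y)^{n/2}\,dy}{(\Delta^2+y)\sqrt{y(1-y/\beta)}}.
\end{align*}
For $g=\lambda$, $\beta=1$ this equals $\E e^{-\lambda|\Sigma_n|}$, since the kernel in the middle integral is $\sum_je^{-2g|j|+2\pi iju}$. Now use
$$ \frac1{\sqrt{1-y/\beta}}\le\frac1{\sqrt{1-y}}+\frac{(1/\beta-1)y}{(1-y)\sqrt{1-y/\beta}}. $$
By (\ref{g}), the first term contributes at most $(1+C\gamma^2)\E e^{-\lambda|\Sigma_n|}$. The second contributes at most
$$ C(1/\beta-1)\,m\sqrt\beta\int_0^1(1-\beta\sin^2\pi u)^{n/2-1}du\le C\gamma^2/(m\sqrt n). $$
Thus
\begin{equation}\label{Kbar} \E\bar K(V)\le\E e^{-\lambda|\Sigma_n|}+C\gamma^2/z. \end{equation}

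{\it Passing from $\bar K$ to $K$.} If $\gamma\ge\nu m$, use $K(t)\le\bar K(t)+Cm\I\{|t|\le1.5m\}$ and (\ref{conc}). The extra term is $O(\gamma^2/(\nu^2z))$.

Let $\gamma<\nu m$. Then $g/m=1+O(\nu^2)+o(1)$. Write $\|t\|$ for the distance from $t$ to $2g\mathbb Z$. For $|t|\le m$, Lemma \ref{L5}(c) gives $\bar K(t)\ge1-(1+\nu/2)t^2/m$. For $|t|>m$ apply Lemma \ref{L5}(a). We obtain
\begin{equation}\label{KK}
K(t)\le\bar K(t)+\frac{3\nu t^2}m\I\{|t|\le1.5m\}-\frac{c\|t\|^2}m\I\{m<|t|\le8m\}.
\end{equation}
We show that on average the negative term absorbs the positive one. The constants below do not depend on $\nu$.

Put $e_i=v_i-g\sgn w_i$ and $V'=V-v_1-v_2$. Then $\E e_i^2\le C\gamma^2$ and $|\,\|V\|-\|V'\|\,|\le|e_1|+|e_2|$. If $|V|\le1.5m$, then $|V|\le C\|V\|$, and either $|V'|\le5m$ or $|e_1|+|e_2|\ge m$. By (\ref{conc}),
$$ \E V^2\I\{|V|\le1.5m\}\le C\,\E\|V'\|^2\I\{|V'|\le5m\}+C\gamma^2m/z. $$
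Next, $\E\sgn w=O(\nu)$ and $\p(|e_i|>m/4)=O(\nu^2)$. So, given $V'$, with probability at least $1/5$ both $w_1,w_2$ have the sign of $V'$ and $|e_1|,|e_2|\le m/4$. If $|V'|\le5m$, this event implies $m<|V|\le8m$. Using (\ref{conc}) again,
$$ \E\|V'\|^2\I\{|V'|\le5m\}\le C\,\E\|V\|^2\I\{m<|V|\le8m\}+C\gamma^2m/z. $$
For small $\nu$, these two bounds together with (\ref{Kbar}) and (\ref{KK}) prove the lemma. \done

\pr of Theorem \ref{T2}. By Lemma \ref{L2}, $\phi$ is a test. Take a law in $H_0$ or $H_A$, and let $\gamma$ be as in Lemma \ref{L1}.

By (\ref{test}), $\phi\le ze^\tau$ and $1-\phi\le ze^{-\tau}$. If $\gamma^2>1/z$, the error is therefore at most $z\rho^ne^{-z}<\alpha$. From now on $\gamma^2\le1/z$. Since the $d_i$ are bounded, Lemma \ref{L4}(b) shows that $\phi_0=1$ on $\G\cap\{\tau\ge C\}$.\medskip

{\it The type-I error.} On $\G$ we have $\phi\le\phi_0$. As $\E Y=-m^2\gamma^2$, (\ref{level}) and (\ref{bad}) give
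$$ \E\phi\le\alpha-c\alpha z\gamma^2+O(\alpha\gamma^2e^{-cz^2})\le\alpha(1-\gamma^2). $$

{\it The type-II error when $z\gamma$ is small.} Let $Q\in H_A$ and $z\gamma\le1$. Put $\Gamma(\theta)=\E_Q(1+\theta Y)^{-1}$. Then
$$ \Gamma(1)=1-\E_Qw=\rho^2(1-m^2\gamma^2),\qquad \Gamma'(1)=\E_Q(w^2-w)=O(m^2\gamma), $$
and $cm^2\le\Gamma''\le Cm^2$ on $[1/2;3/2]$. Hence $\Gamma$ has a minimum at a point $\theta_0=1+O(\gamma)$. The number $\rho_1=\sqrt{\Gamma(\theta_0)}$ satisfies
\begin{equation}\label{aff} \rho_1=\rho+O(m^2\gamma^2),\qquad \rho_1^n\le\rho^ne^{-z^2\gamma^2/2}. \end{equation}
Define
$$ v=\ln\big(\rho_1(1+\theta_0Y)\big),\qquad dP=e^{-2v}dQ,\qquad d\tilde P=\rho_1^{-1}e^{-v}dQ. $$
The equation $\Gamma'(\theta_0)=0$ says that $\E_PY=0$, and it gives $\E_Q(1+\theta_0Y)^{-2}=\Gamma(\theta_0)$. So $P$ and $\tilde P$ are probability distributions. Both obey (\ref{reg}), $v$ obeys (\ref{v}), and $\tilde\E e^{\pm v}=1/\rho_1$. Thus Lemma \ref{L6} applies under $\tilde P$. By (\ref{bad}),
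\begin{equation}\label{sum}
\E_P\phi_0+\E_Q(1-\phi)\le\rho_1^n\,\tilde\E\,\Xi\I_\G+2\gamma^2e^{-2z^2},\qquad \Xi:=\phi_0e^{-V}+(1-\phi)e^V.
\end{equation}
Where $\phi=\phi_0$ we have
$$ \Xi=e^{-|V|}+2\sinh|V|\cdot|\phi_0-\I\{V>0\}|. $$

Let $\bar\ve=\ve(\eta+\gamma)$. Since $V-\tau=n\ln(\rho_1/\rho)+\ell(\theta_0)-\ell(1)$ and $\ell'(1)=\sum w_l$, relations (\ref{curv}) and (\ref{S}) give on $\G$
$$ |V-\tau|\le o(1)|\tau|+C\bar\ve. $$
Choose a large absolute constant $C_2$. There are three cases on $\G$.

(i) $|V|>\max\{1.5m,C_2\bar\ve\}$. Then $|\tau-V|\le|V|/20$. Lemma \ref{L4}(b) applies, and it also shows that $\phi=\phi_0$.

(ii) $|V|\le1.5m$ and $C_2\bar\ve\le1.5m$. Then $\phi=\phi_0$, and Lemma \ref{L4}(a) gives
$$ \Xi\le e^{-|V|}+(|V|-V^2/m)_++\big(o(1)V^2+C|V|\bar\ve\big)/m\le K(V)+C\bar\ve^{\,2}/m. $$

(iii) $|V|\le C_2\bar\ve$ and $C_2\bar\ve>1.5m$. Here $\phi\ne\phi_0$ is possible only if $\bar\ve\ge1$. In any event $\Xi\le e^{-|V|}+C\bar\ve e^{C\bar\ve}$.

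Together these give $\Xi\le K(V)+\Xi_1+\Xi_2$ on $\G$, where
\begin{align*}
\Xi_1&=Cz^{-2}\sum_id_i^3\,\I\{m\le|V|\le Cd_i\},\\
\Xi_2&=C\min\{\bar\ve^{\,2}/m,\bar\ve\}\,e^{C\bar\ve}\,\I\{|V|\le C(m+\bar\ve)\}.
\end{align*}
Conditioning on $X_i$ and using (\ref{conc}), (\ref{dk}) and (\ref{reg}), we get
$$ \tilde\E\,\Xi_1\le Cnz^{-3}\,\tilde\E(d^4+\gamma d^3)\le C\gamma^2/z. $$

For $\Xi_2$, split the sample into two halves. Define $\eta',\eta''$ like $\eta$, with sums over the respective halves. Then $\eta\le\eta'+\eta''$. For fixed $V$, $\Xi_2$ increases with $\eta$. So on $\G$ it is bounded by the sum of two identically distributed terms, the first of which has
$$ \ve_1=\ve\big(\min\{2\eta',\eta_0\}+\gamma\big) $$
in place of $\bar\ve$. Condition on the first half and apply (\ref{conc}) to the second. Since $\ve_1\ge\gamma$,
$$ \tilde\E\,\Xi_2\I_\G\le Cz^{-1}\,\tilde\E\,\ve_1^2e^{C\ve_1}. $$
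Let $Z$ be the larger modulus of the centred sums of $\kappa_i$ and of $\omega_i$ over the first half. Then $\eta'\le C\gamma+2Z/z^2$. As $\eta_0=o(1)$,
$$ \ve_1\le C\big(\gamma+z^2\gamma^2+(Z+Z^2)/z^2\big),\qquad e^{C\ve_1}\le Ce^Z. $$
These sums have bounded terms and variances $O(z^2\gamma^2)=O(1)$. Hence $\tilde\E(\cosh3Z-1)\le Cz^2\gamma^2$, and
$$ \tilde\E\,\Xi_2\I_\G\le C(\gamma^2+z^4\gamma^4)/z. $$

Now combine (\ref{sum}), Lemma \ref{L6}, (\ref{aff}), (\ref{alpha}) and (\ref{asy}):
$$ \E_P\phi_0+\E_Q(1-\phi)\le2\alpha e^{-z^2\gamma^2/2}\big(1+C\gamma^2+Cz^4\gamma^4\big). $$
By Lemma \ref{L2}, $\E_P\phi_0\ge\alpha(1-\gamma^2)$. Therefore there is an absolute constant $c_0>0$ such that, for large $z$,
$$ \E_Q(1-\phi)\le\alpha(1-z^2\gamma^2/2)\qquad\hbox{if }z^2\gamma^2\le c_0. $$

{\it The type-II error when $z^2\gamma^2>c_0$.} Let $t_0=2m+\sqrt{\eta_0}=o(1)$. On $\G\cap\{\tau>t_0\}$, Lemma \ref{L4}(b) and (\ref{dk}) give $1-\phi_0\le C\eta/\tau=o(1)$. Hence on $\G$
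$$ 1-\phi\le\I\{\tau\le t_0\}+o(1)\I\{\tau\le C\}. $$
Let $Q'$ have density $\xi^{-1}/\E_Q\xi^{-1}$ with respect to $Q$; it obeys (\ref{reg}). The normal approximation preceding (\ref{conc}) has error $o(1/z)$. Together with (\ref{asy}), it gives for every $t$
$$ Q(\tau\le t)=\rho^n(1-m^2\gamma^2)^n\,\E_{Q'}e^\tau\I\{\tau\le t\}\le(1+o(1))\,\alpha\,e^{t-z^2\gamma^2}. $$
By (\ref{bad}), $\E_Q(1-\phi)\le\alpha(e^{-c_0}+o(1))<\alpha$.

In every case the error is at most $\alpha$, and it is smaller than $\alpha$ if $\gamma>0$. \done

{\bf Conclusion}.
With only a bound on the variance, a test can keep both errors below the Student tail $\Psi_n^c(x)$, and no test can do better. We have proved this for even $n$ and $x_0\le x\le\delta_0\sqrt n$. In that range the least favourable distributions are a pair of nearly symmetric two-point laws. The skewed laws that upset the $T$-test in \cite{N} are less harmful to the test (\ref{test}).

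The constants have not been evaluated, so we do not claim that the theorem covers a particular conventional level. Proposition \ref{P2} shows that $x_0>1.2$. The smallest admissible $x_0$, the case of large $\delta$, and the exact value of $R_n$ for odd $n$ remain open.

\end{document}
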